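# Sharp Rates for the Distributed Event-Triggered Langevin Algorithm with Hölder or Discontinuous Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the distributed event-triggered unadjusted Langevin algorithm (DETULA) of Bhar, Bai, George and Busart. Under a log-Sobolev inequality and Lipschitz gradients, they bounded its KL error after $k$ iterations by $O(k^{-\min\{\delta_3,\delta_2-2\delta_1\}})$, where $\delta_1,\delta_2,\delta_3$ are the decay exponents of the consensus gain, the step size and the triggering threshold. We keep the algorithm and remove the Lipschitz assumption. The potentials may be non-convex with $s$-Hölder gradients, $0\le s\le1$, where $s=0$ permits arbitrary bounded jumps. In dimension at least two and for $\delta_3>\delta_2-\delta_1$, we prove the rate $k^{-(1+s)(\delta_2-\delta_1)}$ up to logarithms, with a matching lower bound on every graph. The exponent can approach $2$ for Lipschitz gradients and $1$ for discontinuous ones while each agent broadcasts in a vanishing fraction of the iterations. We also determine the exact worst-case exponent over all communication rules that respect the threshold.

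*Key words:* Bayesian learning, Langevin dynamics, event-triggered communication, non-smooth potentials

## 1 Introduction

When data are dispersed over a network, sampling from a posterior distribution requires cooperation among the agents. In the DETULA [6], every agent runs a Langevin chain on its own data and is attracted to the samples last broadcast by its neighbors. It broadcasts again only after moving farther than a threshold. Theorem 2 of [6] shows that the network average converges in KL divergence if the posterior satisfies a log-Sobolev inequality (LSI) and the local gradients are Lipschitz.

The Lipschitz assumption excludes elastic-net priors, hinge and quantile losses, and ReLU units. It is also central to the proof, where it converts small disagreement into a small gradient error. For discontinuous gradients, that error can be of order one however close the agents are.

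*Related literature:* The analysis in [6] builds on [21]. The decentralized samplers in [3, 12, 14] are analyzed for log-concave targets. For a single chain with step size $\alpha$, an LSI and a Lipschitz gradient give KL bias $O(\alpha)$ [24]. This improves to $O(\alpha^2)$ with a Lipschitz Hessian and dissipativity [18], and first-order Wasserstein bias holds for smooth strongly convex potentials [22]. For $s$-Hölder gradients, the iteration bound of [9] scales as $\epsilon^{-1/s}$. Discontinuous gradients are treated in Wasserstein distance under semi-convexity in [15, 17]. On a finite horizon, the Euler scheme has weak order $1/2$ for bounded measurable drift [5] and nearly $(1+s)/2$ for Hölder drift [13]. These two results anticipate our exponent, but involve neither a network nor triggering. Centralized rejection-based samplers attain polylogarithmic dependence on accuracy [8, 10]. They are different algorithms, and our optimality statements do not concern them.

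*Contribution:* To our knowledge, we give the first KL rate for a distributed Langevin algorithm with non-convex potentials and discontinuous gradients. In the smooth setting of [6], the attainable exponent rises from nearly $1$ to nearly $2$. The proof shows that an agent's sample and the network average form an almost exchangeable pair, so the gradient error, which is antisymmetric in this pair, nearly cancels. The use of antisymmetry with exchangeable pairs goes back to Stein [23]. We accumulate short-time errors through the entropic form of hypercontractivity [11, 19]; a different local-error method for KL appears in [2].

*Notation:* Norms are Euclidean or operator norms. The graph Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and $M=I_n-\mathbf 1\mathbf 1^\top/n$. Both act blockwise on $\mathbb R^{nd}$. The Hellinger distance is given by $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Divergences between random vectors refer to their laws. Positive constants $C,c$ do not depend on $k$.

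## 2 Problem formulation

Each of $n\ge2$ agents holds a potential $E_i:\mathbb R^d\to\mathbb R$, consisting of its negative log-likelihood and its share of the negative log-prior. Using only messages between neighbors, the agents seek samples from

$$p^*\propto \exp(-E),\qquad E=\sum_{i=1}^nE_i. \tag{1}$$

Each $E_i$ is locally Lipschitz. The symbol $\nabla E_i$ denotes a fixed Borel map, defined everywhere, that equals the gradient almost everywhere.

## 3 Centralized Langevin dynamics

The centralized unadjusted Langevin algorithm is the Euler scheme for

$$dY=-\nabla E(Y)\,dt+\sqrt2\,dB. \tag{2}$$

For a measurable drift of linear growth, (2) has a weak solution that is unique in law [16, Section 5.3]. We denote its transition kernel by $P_t$.

## 4 The DETULA

With independent $v_i(k)\sim\mathcal N(0,nI_d)$, agent $i$ performs the update

$$w_i(k+1)=w_i(k)-\beta_k\sum_{j\in\mathcal N_i}\big(\hat w_i(k)-\hat w_j(k)\big)-n\alpha_k\nabla E_i(w_i(k))+\sqrt{2\alpha_k}\,v_i(k), \tag{3}$$

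where $\mathcal N_i$ is its set of neighbors. The rule of [6] sets $\hat w_i(0)=w_i(0)$ and

$$\hat w_i(k)=\begin{cases}w_i(k)&\text{if }\|w_i(k)-\hat w_i(k-1)\|^2>\bar e(k),\\ \hat w_i(k-1)&\text{otherwise.}\end{cases} \tag{4}$$

More generally, call a rule *admissible* if $\hat w_i(k)$ depends only on the history up to iteration $k$ and $e_i(k)=w_i(k)-\hat w_i(k)$ satisfies $\|e_i(k)\|^2\le\bar e(k)$. This includes (4), early broadcasts and quantized messages. Stacking the agents' vectors gives

$$\mathbf w(k+1)=(I-\beta_k\mathcal L)\mathbf w(k)+\alpha_k\mathbf u(k)+\sqrt{2\alpha_k}\,\mathbf v(k),\qquad \mathbf u(k)=-n\big(\nabla E_i(w_i(k))\big)_{i}+\frac{\beta_k}{\alpha_k}\mathcal L\mathbf e(k). \tag{5}$$

Throughout, $\mathbf w(0)$ is independent of the noise and $\mathbb E\|\mathbf w(0)\|^2<\infty$.

## 5 Main results

### 5.1 Consensus in mean square

Let $\bar w=\frac1n\sum_iw_i$ and $\tilde{\mathbf w}=M\mathbf w$.

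**Assumption 1** *The graph is undirected and connected.*

**Assumption 2** *For some $s\in[0,1]$ and $L\ge1$, and all $i,x,y$,*

$$\|\nabla E_i(x)-\nabla E_i(y)\|\le\omega(\|x-y\|),\qquad \omega(R)=L(R^s+R). \tag{6}$$

The assumption in [6] is the case $s=1$. The case $s=0$ covers the sum of a function with Lipschitz gradient and an arbitrary Lipschitz function.

**Assumption 3** *For some $\rho\in(0,1]$ and every density $p$ with $p/p^*$ smooth,*

$$\mathrm{KL}(p\|p^*)\le\frac1{2\rho}\int\Big\|\nabla\log\frac p{p^*}\Big\|^2p. \tag{7}$$

For example, (7) holds for a Gaussian prior and Lipschitz losses [1]. It implies $c_1=\int\|x\|^2p^*<\infty$ and Talagrand's inequality $W_2^2(p,p^*)\le\frac2\rho\mathrm{KL}(p\|p^*)$ [7, 20]. Hence $F_k=\mathrm{KL}(\bar w(k)\|p^*)$ satisfies

$$\mathbb E\|\bar w(k)\|^2\le2c_1+4F_k/\rho. \tag{8}$$

**Condition 1** *$\alpha_k=a(k+1)^{-\delta_2}$ and $\beta_k=b(k+1)^{-\delta_1}$, where $a,b>0$ and $0\le\delta_1<\delta_2<1$. If $\delta_1=0$, then $b\le1/\lambda_n$. We write $\delta_0=\delta_2-\delta_1$.*

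**Condition 2** *$\bar e(k)=\mu_e(k+1)^{-\delta_3}$, where $\mu_e,\delta_3>0$. If $s=0$, then $\delta_3>\delta_0$. We write $\delta_p=\min\{\delta_0,\delta_3\}$.*

Unlike [6], we do not require $a$ to be small, $\delta_0>1/2$, or $\delta_3>1-\delta_2$.

**Theorem 1** *Under Assumptions 1–3 and Conditions 1–2, every admissible rule satisfies*

$$\mathbb E\|\tilde{\mathbf w}(k)\|^2=O(k^{-\delta_p}). \tag{9}$$

### 5.2 Average Langevin dynamics

Put $t_k=\sum_{j<k}\alpha_j$. Realize the noise as $\sqrt{2\alpha_k}\,\mathbf v(k)=\sqrt{2n}\,(\mathbf B(t_{k+1})-\mathbf B(t_k))$ for a standard Brownian motion $\mathbf B$ in $\mathbb R^{nd}$. Let $\mathcal F_k$ be generated by $\mathbf w(0)$ and by $\mathbf B$ up to time $t_k$. The process $\bar B=n^{-1/2}\sum_iB_i$ is a standard Brownian motion independent of $M\mathbf B$. For $t\in[t_j,t_{j+1})$, define

$$dX=-\sum_i\nabla E_i(w_i(j))\,dt+\sqrt2\,d\bar B,\qquad X(t_j)=\bar w(j). \tag{10}$$

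Its drift differs from that of (2) by

$$\mathsf d(t)=\sum_i\big[\nabla E_i(X(t))-\nabla E_i(w_i(j))\big]. \tag{11}$$

Each summand changes sign when $X(t)$ and $w_i(j)$ are interchanged. We exploit this cancellation in addition to the size of $\mathsf d$.

### 5.3 Convergence to $p^*$

Define

$$\delta_*=\min\{\delta_3,2\delta_0\}-(1-s)\delta_p=\begin{cases}s\delta_3,&\delta_3\le\delta_0,\\ \delta_3-(1-s)\delta_0,&\delta_0\le\delta_3\le2\delta_0,\\ (1+s)\delta_0,&\delta_3\ge2\delta_0.\end{cases} \tag{12}$$

**Theorem 2** *Under Assumptions 1–3 and Conditions 1–2, the bound*

$$F_k\le\bar C_1\exp(-\rho t_k/2)+\bar C_2\frac{(\log k)^7}{k^{\delta}},\qquad k\ge2, \tag{13}$$

*holds in each of the following cases.*

*(i) The rule is admissible and $\delta=\delta_*$. Here $\log\bar C_1$ and $\bar C_2$ are bounded by a polynomial in $n,d,L,1/\rho,a^{\pm1},b^{\pm1},\mu_e,c_1,\max_i\|\nabla E_i(0)\|$ and $\mathbb E\|\mathbf w(0)\|^2$. The polynomial depends only on $s,\delta_1,\delta_2,\delta_3$.*

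*(ii) The rule is (4), $d\ge2$, $\delta_3>\delta_0$, and $\delta=(1+s)\delta_0$.*

For $s=1$, the exponent $\min\{\delta_3,\delta_2-2\delta_1\}$ of [6] becomes $\min\{\delta_3,2\delta_2-2\delta_1\}$ in (i) and $2\delta_2-2\delta_1$ in (ii). In (ii) the threshold has no effect on the exponent, but we do not claim polynomial constants. Individual agents also converge, since $W_2^2(w_i(k),p^*)\le4F_k/\rho+O(k^{-\delta_p})$.

Substitution into (13) gives the following.

**Corollary 1** *Let Assumptions 1–3 hold, $d\ge2$, $0<\kappa<1/6$ and $(\delta_1,\delta_2,\delta_3)=(2\kappa,1-\kappa,1-2\kappa)$. Then the DETULA satisfies $F_k\le\epsilon$ for all $k\ge k^*$, where $k^*=\tilde O\big(\epsilon^{-1/((1+s)(1-3\kappa))}\big)$ as $\epsilon\to0$.*

### 5.4 Frequency of triggering

**Theorem 3** *Under Assumptions 1–3 and Conditions 1–2, the expected number of broadcasts by an agent following (4) up to iteration $k$ is $O\big(k^{1-\min\{\delta_1,\delta_2-\delta_3\}}\big)$.*

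In Corollary 1, an agent therefore broadcasts in an expected fraction $O(k^{-\kappa})$ of the iterations. The triggering guarantee of [6] requires $\delta_3\le2\delta_1$, which keeps its KL exponent below $1/2$.

## 6 Examples and lower bounds

### 6.1 A rough perturbation of a Gaussian

Let $E_i=E/n$, where

$$p^*(x)\propto \exp(-\|x\|^2/2)\,(1+\varphi(x_1)),\qquad \varphi(y)=\frac14\sum_{q\ge1}q^{-2}2^{-q(1+s)}\cos(2^qy). \tag{14}$$

**Theorem 4** *Let Assumption 1 and Conditions 1–2 hold with $\delta_3>\delta_0$. The example (14) satisfies Assumptions 2–3. For every admissible rule, $F_k\ge ck^{-(1+s)\delta_0}(\log k)^{-8}$ for all large $k$.*

Thus the exponent in Theorem 2(ii) is exact, and broadcasting at every iteration would not improve it.

### 6.2 Two agents with cancelling potentials

**Theorem 5** *Let $n=2$, $d=1$, $\mathbf w(0)=0$, $s\in[0,1]$ and $\bar e(k)=\mu_e(k+1)^{-\delta_3}$. Assume Condition 1, $\mu_e>0$ and $0<\delta_3<2\delta_0$. For every large $k$, there are an admissible rule and potentials satisfying (6) with $L=2$, $\nabla E_i(0)=0$ and $p^*=\mathcal N(0,1)$, such that $F_k\ge ck^{-\delta_*}$.*

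Theorems 4 and 5 show that $\delta_*$ is the exact worst-case exponent over admissible rules. They also show that the restriction for $s=0$ in Condition 2 is necessary for a uniform bound, since $\delta_*=0$ without it.

## 7 Conclusion

Under an LSI, the DETULA needs neither convex potentials nor continuous gradients. For $d\ge2$ and $\delta_3>\delta_0$, its worst-case KL exponent is exactly $(1+s)\delta_0$. We have not determined whether the particular rule (4) also improves on $\delta_*$ when $\delta_3\le\delta_0$, or when $d=1$ and $\delta_3<2\delta_0$.

## 8 Appendix

This section proves the theorems, using the lemmas of Section 9.

### 8.1 Proof of Theorem 1

We begin with estimates used in all the proofs. For large $k$, set

$$r=k^{-\delta_0/2},\qquad\theta=k^{-\delta_3/2},\qquad\ell=8\log k,\qquad\varepsilon=\exp(-\ell).$$

For $l\in[k/2,2k]$ we have $\beta_l\lambda_n\le1$, $\alpha_l\le Cr^2$, $\alpha_l/\beta_l\asymp r^2$ and

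$$\|\mathbf u(l)\|\le C\big(1+\|\mathbf w(l)\|+\theta/r^2\big). \tag{15}$$

For $m\le j$ in this range, let $\Phi_{j,m}=M\prod_{l=m}^{j-1}(I-\beta_l\mathcal L)$. Iterating (5) yields

$$\tilde{\mathbf w}(j)=\Phi_{j,m}\tilde{\mathbf w}(m)+\zeta_{j,m}+\sum_{l=m}^{j-1}\alpha_l\Phi_{j,l+1}\mathbf u(l), \tag{16}$$

where $\zeta_{j,m}=\sum_{l=m}^{j-1}\sqrt{2\alpha_l}\,\Phi_{j,l+1}\mathbf v(l)$ is a centered Gaussian independent of $\mathcal F_m$ and $\bar B$. From $\|\Phi_{j,m}\|\le\prod_l(1-\beta_l\lambda_2)$ and telescoping,

$$\|\Phi_{j,m}\|\le \exp\Big(-\frac{t_j-t_m}{Cr^2}\Big),\qquad\sum_l\alpha_l\|\Phi_{j,l+1}\|\le Cr^2,\qquad\mathbb E\|\zeta_{j,m}\|^2\le Cr^2. \tag{17}$$

Suppose $\mathbf z(l)$ is $\mathcal F_l$-measurable for $m\le l\le j$, and extend it as a step function of time. Successive Gaussian shifts define a probability $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_m$, under which $\mathbf B+(2n)^{-1/2}\int_{t_m}^{\cdot}\mathbf z$ is Brownian. Moreover,

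$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{4n}\sum_l\alpha_l\mathbb E\|\mathbf z(l)\|^2. \tag{18}$$

In terms of the new noise, $\mathbf u$ is replaced by $\mathbf u-\mathbf z$. We call this *removing* $\mathbf z$. By *full removal* we mean the choice

$$\mathbf z(l)=\mathbf u(l)+\mathbf 1_{\{l=j-1\}}\Phi_{j,m}\tilde{\mathbf w}(m)/\alpha_{j-1}. \tag{19}$$

It makes $X$ driftless and $\tilde{\mathbf w}(j)$ equal to $\zeta_{j,m}$ computed from the new noise. If $\|\Phi_{j,m}\|\le\varepsilon$, the last term of (19) has norm at most $\|\tilde{\mathbf w}(m)\|$.

The proof of Theorem 2 does not use Theorem 1. Thus (8) and (13) give $\sup_k\mathbb E\|\bar w(k)\|^2<\infty$. For $y_k=\mathbb E\|\tilde{\mathbf w}(k)\|^2$ and large $k$, Young's inequality and (15) give

$$y_{k+1}\le(1-\beta_k\lambda_2)y_k+\frac{\alpha_k^2\mathbb E\|\mathbf u(k)\|^2}{\beta_k\lambda_2}+C\alpha_k\le\Big(1-\frac{\beta_k\lambda_2}2\Big)y_k+C\beta_kk^{-\delta_p}.$$

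Since $k\beta_k\to\infty$, induction proves (9). ■

### 8.2 Proof of Theorem 2

Set $\sigma=\max\{r^2,\theta\}$ in case (i) and $\sigma=r^2$ in case (ii). In both cases,

$$r^2\le\sigma,\qquad\theta\le r+\sigma,\qquad\sigma^2\max\{r,\sigma\}^{2s-2}=k^{-\delta}.$$

We take $k\ge k_0$. In case (i), all constants below are polynomially bounded in the stated parameters, because $1/\lambda_2\le n^2$. So is $k_0$, since every requirement on it has the form $C(\log k)^pk^{-p'}\le1$ with $p\ge0$ and $p'>0$ depending only on the exponents.

Let $\tau=1/(C_0\ell)$ with $C_0$ large. A *window* is a range $[k,k']$ with $T=t_{k'}-t_k\le\tau$; necessarily $k'\le2k$. In Steps 1–5 we condition on $\mathcal F_k$ and measure time from $t_k$.

*Step 1: Pathwise bounds.* Put $U=1+\max_{k\le j\le k'}\|\mathbf w(j)\|$ and $N_0=\sqrt2\sup_{t\le T}\|\bar B(t)-\bar B(0)\|$. By (15) and (17), the sum in (16) has norm at most $C'r+C\sigma U$.

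Let $N_1\ge0$ be the smallest number such that $\|\zeta_{j,k}\|+C'r$ and $\sqrt2\|\bar B(t)-\bar B(t_j)\|$, for $t\in[t_j,t_{j+1}]$, are at most $C_1\ell r+N_1$ throughout the window. For large $C_0$ and $C_1$, Gaussian tails and a union bound give

$$\mathbb P(N_0>1/2)\le\varepsilon,\qquad\mathbb EN_0^4\le1,\qquad\mathbb P(N_1>0)+\mathbb EN_1^4\le\varepsilon.$$

Equation (16) gives

$$\|\tilde{\mathbf w}(j)\|\le\|\Phi_{j,k}\|\,\|\tilde{\mathbf w}(k)\|+C_1\ell r+N_1+C\sigma U. \tag{20}$$

Define $D_k=(\|\tilde{\mathbf w}(k)\|-2C_1\ell r)_+/\sigma$ and $K=1+\|\bar w(k)\|+D_k$. Combine (20) with $\|\bar w(j)-\bar w(k)\|\le C\tau U+N_0$, and absorb the term $C(\tau+\sigma)U$. This yields

$$U\le C\big(1+\|\bar w(k)\|+\sigma D_k+N_0+N_1\big). \tag{21}$$

Consequently, for $t\in[t_j,t_{j+1}]$,

$$\|\tilde{\mathbf w}(j)\|+\|X(t)-X(t_j)\|\le\mathsf R:=C\big(\ell r+\sigma(K+N_0)+N_1\big). \tag{22}$$

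Steps 2–5 prove that

$$\mathcal J:=\mathrm{KL}\big(X(T)\,\|\,P_T(\bar w(k),\cdot)\big)\le C\ell^6k^{-\delta}K^2. \tag{23}$$

*Step 2: The case $\sigma K>r$.* By (6) and (22), $\|\mathsf d\|\le n\omega(\mathsf R)$. Let $\mathcal M=2^{-1/2}\int_0^T\mathsf d\cdot d\bar B$ and $\Lambda=\mathcal M+\langle\mathcal M\rangle/2$. Since $\mathsf R$ has Gaussian tails, Novikov's condition holds on short subintervals. Hence $\exp(-\Lambda)\,\mathbb P$ is a probability under which $X$ solves (2). Data processing and Jensen's inequality give

$$\mathcal J\le\frac14\mathbb E\int_0^T\|\mathsf d\|^2dt\le C\omega(\ell r+\sigma K)^2.$$

If $\sigma K>r$, then $\sigma K\ge\max\{r,\sigma\}$. Thus $\omega(\ell r+\sigma K)\le C\ell\sigma K\max\{r,\sigma\}^{s-1}$, which proves (23).

*Step 3: Localization.* From now on, assume $\sigma K\le r$. The event $\mathcal E=\{N_0\le1/2,\ N_1=0\}$ has probability at least $1-2\varepsilon$. On it, $\mathsf R\le R:=C_2\ell r\le1$ for a large constant $C_2$.

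Define the Euler polygon by $z(0)=\bar w(k)$ and $\dot z=-\nabla E(z(t_j))$ on $[t_j,t_{j+1})$. It satisfies $\|z\|\le CK$ and $\|z(t)-z(t_j)\|\le Cr\le1$. Therefore

$$f^0(t,x)=-\nabla E(z(t)+x)-\dot z(t)$$

has norm at most $4nL$ for $\|x\|\le1$. Put $\Gamma=6nL$ and take $C_0\ge4\Gamma^2$. On $\mathcal E$, the drift of $X-z$ is at most $\Gamma$ until $X-z$ leaves the unit ball. Since $\Gamma\tau<1/2$, it does not leave.

Let $\hat X$ be the process obtained by projecting the drift of $X-z$ onto the ball of radius $\Gamma$. Then $\hat X=X-z$ on $\mathcal E$. Let $f$ be the same projection of $f^0$, and let $d\hat Y=f(t,\hat Y)dt+\sqrt2\,dB$ with $\hat Y_0=0$. By the same exit argument and uniqueness in law, $z(T)+\hat Y_T$ is within total variation $\varepsilon$ of $P_T(\bar w(k),\cdot)$.

*Step 4: Approximate exchangeability.* We claim that, for $t\in[t_j,t_{j+1})$,

$$H\big((X(t),w_i(j)),(w_i(j),X(t))\big)\le\frac{\eta}{\sqrt t},\qquad\eta=\frac{C\ell^{3/2}\sigma K}{r}. \tag{24}$$

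This is trivial for $t\le R^2$. Otherwise choose $m$ with $C_3\ell^2r^2\le t_j-t_m\le2C_3\ell^2r^2$, where $C_3$ is large. Taking $C_2^2\ge6C_3$ ensures $t_m\ge t/2$.

We construct a pair $(\xi,\xi')$, independent of $X(t_m)$ and equal in law to $(-\xi,-\xi')$, such that $\mathbb E\|\xi+\xi'\|^2\le C\ell^2r^2$ and

$$H\big((X(t),w_i(j)),\,\Pi\big)\le C\ell\sigma K/r,\qquad\Pi=(X(t_m)+\xi,\ X(t_m)+\xi'). \tag{25}$$

In case (i), apply full removal. By (15), (18) and (21), its KL cost is at most

$$C\ell^2r^2(K^2+\theta^2/r^4)\le C\ell^2\sigma^2K^2/r^2.$$

Under $\mathbb Q$, the pair $(X(t),w_i(j))$ has the form $\Pi$, with $(\xi,\xi')$ a centered Gaussian independent of $\mathcal F_m$.

In case (ii), remove only the gradient term of $\mathbf u$. The cost is at most $C\ell^2r^2K^2=C\ell^2\sigma^2K^2/r^2$. Under $\mathbb Q$, the network follows the gradient-free chain of Lemma 5 from iteration $m$, and $\|\tilde{\mathbf w}(m)\|\le1$ except with probability $2\varepsilon$. By that lemma, resetting every $w_i(m)$ and $\hat w_i(m)$ to $X(t_m)$ changes the law of the pair by at most $C\varepsilon$ in total variation. The gradient-free dynamics commute with common translations and with reversal of all signs. The resulting pair therefore has the required form. In both cases, (16) and (17) give the moment bound.

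By symmetry, interchanging the components of $\Pi$ gives the law of $(X(t_m)-\xi',X(t_m)-\xi)$. This is $\Pi$ with $X(t_m)$ translated by $-\xi-\xi'$. Condition on $(\xi,\xi')$, apply Lemma 3 to $\hat X_{t_m}$, and use convexity of $H^2$. The distance between $\Pi$ and its interchange is then at most $C\ell^{3/2}r/\sqrt t+C\sqrt\varepsilon$. Since $r\le\sigma/r$ and $t\le1$, this and (25) prove (24).

*Step 5: Completion of (23).* Apply Lemma 4 to $\hat X$ and $\hat Y$, with $W_i=w_i(j)-z(t)$, $\Omega=n\omega(R)$ and

$$g_i(x,y)=\big[\nabla E_i(z(t)+x)-\nabla E_i(z(t)+y)\big]\mathbf 1_{\{\|x-y\|\le R\}}.$$

The drift identity required there holds on $\mathcal E$. Replacing $X-z$ by $\hat X$ adds only $C\sqrt\varepsilon$ to (24). Hence

$$H\big(X(T),P_T(\bar w(k),\cdot)\big)\le C\ell^3r^{s-1}\sigma K=C\ell^3k^{-\delta/2}K.$$

For $x\ge0$, considering $\log x\le1$ and $\log x>1$ separately shows that

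$$x\log x-x+1\le8(\sqrt x-1)^2+x(\log x-1)_+.$$

The last summand is convex, so data processing gives $\mathcal J\le8H^2+\mathbb E(\Lambda-1)_+$. On $\mathcal E$ we have $\langle\mathcal M\rangle\le1/(8\ell)$. The exponential martingale inequality therefore gives $\mathbb P(\Lambda>1)\le3\varepsilon$. Also $\mathbb E\Lambda^2\le C$, because $\mathbb E\mathsf R^4\le C$. Thus $\mathbb E(\Lambda-1)_+\le C\sqrt\varepsilon$, proving (23).

*Step 6: Iteration over windows.* Return to unconditional expectations. Put $\gamma_k=(\log k)^6k^{-\delta}$ and $A_k=\mathbb ED_k^2$. Lemma 1, (8) and (23) give

$$F_{k'}\le \exp(-\rho T)F_k+C_4\gamma_k(1+F_k+A_k). \tag{26}$$

For a maximal window, $T\ge\tau/2$, and so $\|\Phi_{k',k}\|\le\sigma$. The quantities $\ell r$ and $\sigma$ decrease by at most a factor of two between $k$ and $k'$. Thus (20) gives $D_{k'}\le C(U+N_1/\sigma)$. By (8) and (21),

$$A_{k'}\le C(1+F_k)+C\sigma^2A_k\le C(1+F_k)+A_k/4.$$

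Set $V_k=F_k+4C_4\gamma_kA_k$ and $\gamma'_k=\gamma_k\log k$. For $k\ge k_0$, the sequence $\gamma_k$ decreases and is negligible compared with $\rho T$. Therefore

$$V_{k'}\le \exp(-\rho T/2)V_k+C_5\rho T\gamma'_k.$$

Since $k'-k\le CTk^{\delta_2}$ and $\delta_2<1$, we have $\gamma'_k\le\exp(\rho T/4)\gamma'_{k'}$. The inequality $x\le8(\exp(-x/4)-\exp(-x/2))$ on $[0,1]$ now yields

$$V_{k'}-8C_5\gamma'_{k'}\le \exp(-\rho T/2)\,(V_k-8C_5\gamma'_k).$$

Iteration from $k_0$ proves (13) at the endpoints of maximal windows. Equation (26) extends it to the intermediate indices.

It remains to bound the initial segment. Linear growth in (5) gives $\mathbb E\|\mathbf w(k)\|^2\le C^{k+1}$. Integrating $E(x)-E(y)\le C(1+\|x\|^2+\|y\|^2)$ against $p^*(y)$ gives $-\log p^*(x)\le C(1+\|x\|^2)$, because the entropy of $p^*$ is at most $d+c_1$. The entropy of $\bar w(k)$ is at least that of its last Gaussian increment. Hence $F_k\le C^{k+1}$ for $k\ge1$, and $\log\bar C_1$ obeys the stated bound. ■

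### 8.3 Proof of Theorem 3

Before the test at iteration $j+1$, the error of agent $i$ is $x=e_i(j)+h_j+\sqrt{2\alpha_j}\,v_i(j)$, where $h_j$ is the drift increment in (3). Theorems 1 and 2 give $\mathbb E\|h_j\|^2\le C\beta_j^2j^{-\delta_p}$. Hence

$$\mathbb E\|x\|^2\le\mathbb E\|e_i(j)\|^2+C\beta_jj^{-\delta_p}.$$

By (4), $\|e_i(j+1)\|^2\le\|x\|^2-\bar e(j+1)\mathbf 1_{\{\text{broadcast}\}}$. Summing over $k\le j<2k$ bounds the expected number of broadcasts in that range by

$$\frac{\bar e(k)+Ck^{1-\delta_1-\delta_p}}{\bar e(2k)}\le Ck^{1-\min\{\delta_1,\delta_2-\delta_3\}}.$$

Summation over dyadic ranges completes the proof. ■

### 8.4 Proof of Theorem 4

Termwise estimates give $|\varphi|\le1/4$, $|\varphi'|\le1/2$ and $|\varphi'(x)-\varphi'(y)|\le|x-y|^s$. Thus (6) holds, and (7) follows from the Holley–Stroock bounded perturbation principle [4].

Choose $\nu=2^q\in[\ell/r,2\ell/r)$. Products of cosines have nonnegative Gaussian means, so

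$$\int\cos(\nu x_1)\,p^*\ge\tfrac1{10}q^{-2}\nu^{-1-s}\ge cr^{1+s}\ell^{-4}. \tag{27}$$

Below, $X$, $\bar w$ and $w_i$ denote first coordinates. Choose $m<m'<k$ with $t_{m'}-t_m$ and $t_k-t_{m'}$ in $[r^2,Cr^2]$. Set

$$g(x)=\partial_1E(x)-\partial_1E(\bar w(m)),\qquad Z(t)=X(t)-(t_k-t)\partial_1E(\bar w(m)).$$

For $t\in[t_j,t_{j+1})$ with $m'\le j<k$, Itô's formula shows that $\chi(t)=\mathbb E\exp(\mathrm i\nu Z(t))$ satisfies

$$\chi'=-\nu^2\chi-\frac{\mathrm i\nu}n\sum_i\mathbb E\big[\exp(\mathrm i\nu Z(t))\,g(w_i(j))\big]. \tag{28}$$

Remove $\mathbf u$ on $[t_m,t_k]$, at KL cost $C(r+\theta/r)^2$. By Theorem 1 and (16), $g(w_i(j))$ has $L^2$ norm at most $Cr^s$ under both measures. By (29) below, each expectation in (28) changes by at most $Cr^s(r+\theta/r)$.

Under $\mathbb Q$ and given $\mathcal F_m$, the variables $X(t_j)$, $w_i(j)-X(t_j)$ and $X(t)-X(t_j)$ are independent Gaussians. The first has variance at least $2r^2$. The second has variance at least $cr^2$, because $\|\Phi_{j,l+1}x\|\ge\|Mx\|/2$ whenever $t_j-t_{l+1}\le cr^2$. Thus $Z(t)$ has conditional variance at least $cr^2$ given $\mathcal F_m$ and $w_i(j)$. Each expectation under $\mathbb Q$ is therefore $O(\exp(-c\ell^2))$.

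Integrating (28) over $[t_{m'},t_k]$ gives

$$|\chi(t_k)|\le Cr^{1+s}(r+\theta/r)+C\exp(-c\ell^2)=o(r^{1+s}\ell^{-4}).$$

Comparison with (27) and Pinsker's inequality give $F_k\ge cr^{2+2s}\ell^{-8}$. ■

### 8.5 Proof of Theorem 5

Let $\nu=\kappa/\max\{r,\theta\}$ for a small constant $\kappa>0$, and let $\theta_0=\bar e(k)^{1/2}$. Take

$$E_{1,2}(x)=x^2/4\mp\nu^{-1-s}\cos\nu x,\qquad e_{1,2}(j)=\pm\theta_0\cos\nu w_{1,2}(j)\quad(j\le k),$$

with zero errors afterwards. These choices meet the requirements of the theorem. The recursion is a stable linear one with bounded forcing, so its second moments are bounded uniformly in $j$ and $k$. Moreover,

$$\mathbb E\bar w(j+1)=(1-\alpha_j)\mathbb E\bar w(j)-\alpha_j\mathbb EG_j,\qquad G_j=2\nu^{-s}\cos(\nu\bar w(j))\sin(\nu\tilde w_1(j)).$$

Fix $j\in[3k/4,k)$ and choose $m$ with $t_j-t_m\le C\ell r^2$ and $\|\Phi_{j,m}\|\le\varepsilon$. By (16), $\tilde w_1(j)=\zeta+y+O_{L^2}(r^2)$, where $\zeta$ is the first block of $\zeta_{j,m}$ and

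$$y=\frac{\theta_0}2\sum_{l=m}^{j-1}p_l\big(\cos\nu w_1(l)+\cos\nu w_2(l)\big),\qquad p_l=2\beta_l\prod_{l<l'<j}(1-2\beta_{l'}).$$

The weights are nonnegative, sum to $1-O(\varepsilon)$, and satisfy $\sum_lp_l(t_j-t_l)\le Cr^2$. The same decomposition gives $\mathbb E|\tilde w_1(l)|\le C(r+\theta)$. Consequently,

$$\mathbb E|y-\theta_0\cos\nu\bar w(j)|\le C\kappa\theta_0,\qquad \mathbb E|\sin\nu(\zeta+y)-\sin\nu\zeta-\nu y|\le C\kappa\nu\theta_0.$$

Up to an $L^1$ error of $C\ell r^2$, the average $\bar w(j)$ equals $\bar w(m)+\sqrt2(\bar B(t_j)-\bar B(t_m))$, which is independent of the symmetric variable $\zeta$. Since $\delta_3<2\delta_0$,

$$|\mathbb E[\cos(\nu\bar w(j))\sin\nu\zeta]|\le C\nu\ell r^2=o(\nu\theta_0).$$

Itô's formula over one unit of time, as in (28), gives $|\mathbb E\cos2\nu\bar w(j)|\le\exp(-4\nu^2)+C/\nu$. Combining these estimates,

$$\mathbb EG_j=\nu^{1-s}\theta_0\big(1+O(\kappa)+o(1)\big)\ge\nu^{1-s}\theta_0/2.$$

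The product of the factors $1-\alpha_j$ over $[3k/4,k)$ decays faster than any power of $k$. Hence $\mathbb E\bar w(k)\le-\nu^{1-s}\theta_0/4$. Talagrand's inequality gives $F_k\ge\frac12(\mathbb E\bar w(k))^2\ge ck^{-\delta_*}$. ■

## 9 Appendix

This section collects the lemmas used above. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\min\{\mathrm{KL},2\mathrm{TV}\}$. By Cauchy–Schwarz,

$$|\mu g-\nu g|\le H(\mu,\nu)\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\nu)}\big). \tag{29}$$

The function $\phi=(\sqrt{d\mu}-\sqrt{d\nu})/(\sqrt{d\mu}+\sqrt{d\nu})$ satisfies

$$|\phi|\le1,\qquad\mu\phi-\nu\phi=H^2,\qquad\mu\phi^2+\nu\phi^2\le H^2. \tag{30}$$

**Lemma 1** *Under Assumptions 2–3, for random vectors $Z,Z'$ with $Z$ measurable with respect to a $\sigma$-field $\mathcal F$,*

$$\mathrm{KL}(Z'\|p^*)\le \exp(-\rho T)\,\mathrm{KL}(Z\|p^*)+2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z'|\mathcal F)\,\|\,P_T(Z,\cdot)\big).$$

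*Proof.* Gross's theorem [4, 11] gives $\|P_Tg\|_{L^q(p^*)}\le\|g\|_{L^2(p^*)}$ with $q=1+\exp(2\rho T)$.

To justify this for non-smooth $E$, convolve $E$ with a symmetric mollifier. By (6), the mollified potentials have Lipschitz gradients and converge uniformly to $E$. By Holley–Stroock, they satisfy LSIs with constants tending to $\rho$. Their gradient errors are bounded and vanish almost everywhere, so their kernels converge in total variation by Girsanov's theorem. The inequality thus passes to the limit for bounded $g$.

Let $J$ denote the expected conditional divergence. Two applications of the Donsker–Varadhan formula give, for bounded $g$,

$$\mathbb Eg(Z')\le J+\mathbb E\log P_T(\exp g)(Z)\le J+\frac1q\mathrm{KL}(Z\|p^*)+\frac12\log\int \exp(2g)\,p^*.$$

Optimize over $g$ and use $2/q\le\exp(-\rho T)$. ■

In Lemmas 2–4, constants are absolute, $\ell$ exceeds an absolute constant, $\varepsilon=\exp(-\ell)$ and $\Gamma^2T\le1/(4\ell)$. A *$\Gamma$-process* has the form $X_t=\int_0^t\mathsf b+\sqrt2B_t$, with $\mathsf b$ progressively measurable and $\|\mathsf b\|\le\Gamma$.

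**Lemma 2** *Let $X$ be a $\Gamma$-process, $|\phi|\le1$ and $t<S\le T$. Put $u=S-t$ and*

$$\phi_t(x)=\mathbb E\phi(x+\sqrt2B_u),\qquad\psi_t(x)=\big(\mathbb E\phi^2(x+\sqrt2B_u)+\varepsilon\big)^{1/2}.$$

*Then:*

*(a) $\mathbb E\phi(X_S)=\phi_0(0)+\int_0^S\mathbb E[\mathsf b_t\cdot\nabla\phi_t(X_t)]\,dt$;*

*(b) $\mathbb E\psi_t(X_t)^2\le C(\mathbb E\phi^2(X_S)+\varepsilon)$;*

*(c) if $4\ell\|x-y\|^2\le u$, then $\sqrt u\,\|\nabla\phi_t(y)\|+u\|\nabla^2\phi_t(y)\|\le C\psi_t(x)$.*

*Proof.* Part (a) is Itô's formula. The limit $t\uparrow S$ is justified because $\phi_t(X_t)$ is a bounded martingale under the equivalent driftless measure.

Adding or removing the drift has a Girsanov martingale with quadratic variation at most $1/(8\ell)$. In either direction, the log-likelihood ratio exceeds $1$ with probability at most $\varepsilon$. For functions with values in $[0,1]$, each expectation is therefore at most three times the other plus $\varepsilon$. Apply this to $X$, and to $X$ with its drift switched off after $t$, to obtain (b).

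Applied to the constant drift $(y-x)/u$, the same comparison gives $\psi_t(y)\le C\psi_t(x)$. Differentiating the Gaussian kernel in a fixed direction and using Cauchy–Schwarz then gives (c). ■

**Lemma 3** *For a $\Gamma$-process $X$, $0<S\le T$ and $v\in\mathbb R^d$,*

$$H(X_S+v,X_S)\le C\sqrt{\ell/S}\,\|v\|+C\sqrt\varepsilon.$$

*Proof.* We may assume $0<u_0:=4\ell\|v\|^2\le S$. Let $h$ be the left side, put $\bar h=(h^2+\varepsilon)^{1/2}$, and take $\phi$ from (30). Apply Lemma 2(a) to $\phi(\cdot+v)$ and $\phi$, and subtract. By (b) and (c), the integrand is at most $C\Gamma\bar h/\sqrt u$ for all $u$, and at most $C\Gamma\bar h\|v\|/u$ for $u\ge u_0$. Therefore

$$h^2\le C\bar h\big(\|v\|/\sqrt S+\Gamma\sqrt{u_0}+\Gamma\|v\|\log(S/u_0)\big).$$

Now use $\Gamma\le(\ell S)^{-1/2}$ and $x\log(1/x)\le\ell x+\varepsilon$ with $x=\|v\|/\sqrt S$. ■

**Lemma 4** *Let $X,Y$ be $\Gamma$-processes with drifts $\mathsf b_t$ and $f(t,Y_t)$, where $f$ is Borel and $\|f\|\le\Gamma$. Let $\Omega\le\Gamma$. Suppose that, for each $t\in(0,T)$, there are random vectors $W_i$ and Borel maps $g_i$, $1\le i\le n$, such that*

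$$g_i(x,y)=-g_i(y,x),\qquad\|g_i(x,y)\|\le(\Omega/n)\mathbf 1_{\{\|x-y\|\le R\}},$$

$$\mathbb P\Big(\mathsf b_t\ne f(t,X_t)+\sum_ig_i(X_t,W_i)\Big)\le2\varepsilon,\qquad H\big((X_t,W_i),(W_i,X_t)\big)\le\eta/\sqrt t.$$

*Then $H(X_T,Y_T)\le C\Omega(\eta+\ell R)+C\sqrt\varepsilon$.*

*Proof.* Let $h^*=\sup_{S\le T}H(X_S,Y_S)$. Fix $S$, put $h=H(X_S,Y_S)$ and $\bar h=(h^2+\varepsilon)^{1/2}$, and take $\phi$ from (30). Lemma 2(a) expresses $h^2$ as the time integral of three contributions.

The first is the difference between the expectations of $f(t,\cdot)\cdot\nabla\phi_t$ under $X_t$ and $Y_t$. By (29) and Lemma 2, it is at most $C\Gamma h^*\bar h/\sqrt u$. The second comes from the exceptional event and is at most $C\Gamma\varepsilon/\sqrt u$.

The third is $\sum_i\mathbb EG_i(X_t,W_i)$, where $G_i(x,y)=g_i(x,y)\cdot\nabla\phi_t(x)$. It is always at most $C\Omega\bar h/\sqrt u$. By antisymmetry,

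$$2\mathbb EG_i(X_t,W_i)=\mathbb E\big[G_i(X_t,W_i)-G_i(W_i,X_t)\big]+\mathbb E\big[g_i(X_t,W_i)\cdot(\nabla\phi_t(X_t)-\nabla\phi_t(W_i))\big].$$

For $u\ge4\ell R^2$, apply (29) and the gradient bound of Lemma 2(c) to the first expectation, and the Hessian bound to the second. The third contribution is then at most $C\Omega\bar h(\eta/\sqrt{tu}+R/u)$.

Integrate in $t$, treating the logarithm as in Lemma 3. This gives

$$h\le Ch^*/\sqrt\ell+C\Omega(\eta+\ell R)+C\sqrt\varepsilon.$$

Take the supremum over $S$ and absorb the first term. ■

The *gradient-free chain* is (3)–(4) with every $\nabla E_i$ replaced by zero. Its state is $(\mathbf w,\hat{\mathbf w})$, with errors within the threshold. We return to the notation of Section 8.1.

**Lemma 5** *Let $d\ge2$ and $\delta_3>\delta_0$. Start two gradient-free chains at iteration $m\ge k$ from states with the same average and with $\|\tilde{\mathbf w}\|\le1$. If $k$ is large, $j\le2k$ and $t_j-t_m\ge C\ell^2r^2$, their states at iteration $j$ are within total variation $C\varepsilon$.*

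*Proof.* We use a Doeblin-type argument. First we show that one block, consisting of two phases, brings the total variation below $1-c$.

The first phase matches the positions. It lasts $O(\ell r^2)$ and ends at an index $m_1$ with $\|\Phi_{m_1,m}\|\le\varepsilon$. Full removal costs at most $C\ell(r^2+\theta^2/r^2)=o(1)$ and gives $\mathbf w(m_1)$ the same Gaussian law in both chains. They can thus be coupled so that, with probability $1-o(1)$, their positions agree and $\|\tilde{\mathbf w}(m_1)\|\le\ell r$.

The second phase starts from such a pair and also matches the stored samples.

Suppose $\delta_3\ge\delta_2$, and take a single step. The new positions are Gaussian with covariance $2n\alpha_{m_1}I$, and their means differ by $O(\sqrt{\alpha_{m_1}})$. With probability at least $c$, every agent moves farther than $2\bar e(m_1)^{1/2}=O(\sqrt{\alpha_{m_1}})$. The two Gaussian laws have common mass at least $c$ on this event. On it, every agent broadcasts in both chains, so equal positions give equal states.

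Suppose instead that $\delta_3<\delta_2$. Over a duration $O(\theta^2)$, removing the consensus term costs at most $C\ell^2\theta^2/r^2=o(1)$, by (16)–(18). The agents then move independently. For one agent, center at its starting position, rescale space by $\bar e(m_1)^{1/2}$, and rescale time so that it follows a standard Brownian motion. Choose the phase to have rescaled duration in $[2,3]$. As $k\to\infty$, the observation mesh tends to zero and the thresholds tend uniformly to one.

With probability at least $c$, the first seven broadcasts occur before time $1$, and each moves $\hat w_i$ by a distance in $[0.9,1.1]$. Indeed, it suffices that the Brownian path stay within $0.02$ of a straight path of speed $20$. The first broadcast value then has norm at most $2.1$. Condition on this value and on the times and lengths of the seven jumps. By the strong Markov property and rotation invariance, the last six directions are independent and uniform.

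Because $d\ge2$, the sum of two such jumps has density at least $c$ on the annulus $\{1\le\|x\|\le1.5\}$. The threefold convolution of the indicator of this annulus is continuous and positive on $\{\|x\|<4.5\}$. Hence the seventh broadcast value has conditional density at least $c$ on the unit ball.

The remaining time lies in $[1,3]$. At such times, Brownian motion killed on leaving the ball of radius $0.9$ has density at least $c$ on the ball of radius $1/2$. Thus the final law of $(\hat w_i,e_i)$ dominates $c$ times Lebesgue measure on a fixed product of balls, whatever the initial stored sample. Taking the product over the agents proves the claim for one block.

To iterate, observe that the average is the same Gaussian random walk in law for both chains. At the end of a block, subtract the common part of the two state laws. The remainders still have the same marginal for the average. There is therefore a maximal coupling under which the averages always agree. By (16) and (17), each state violates $\|\tilde{\mathbf w}\|\le1$ with probability at most $\varepsilon$. The distance after $q$ blocks consequently satisfies

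$$\mathrm{TV}_{q+1}\le(1-c)\mathrm{TV}_q+2\varepsilon.$$

After $C\ell$ blocks it is at most $C\varepsilon$, and it cannot increase afterwards. ■
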